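# A CONVERSE TO TALAY'S THEOREM: ORDER BARRIERS FOR LOCAL SCHEMES IN THE COMPUTATION OF THE INVARIANT LAW

Claude

*Autonomous unpublished manuscript*

**Abstract**

Talay proved that schemes of weak order two compute the invariant law of every smooth, uniformly elliptic, dissipative stochastic differential system with an error $O(h^2)$. For gradient drifts, several schemes are now known to exceed their weak order. We show that this gain is impossible on Talay's whole class.

We consider *local* one-step schemes: they have a weak expansion in $\sqrt h$ determined by the Taylor series of the coefficients, and invariant laws with bounded moments. Suppose that such a scheme treats an additional independent coordinate independently. Then it has order $p$ for the invariant law of all these systems, in all dimensions, if and only if its one-step weak error is $O(h^{p+1})$, up to a relabelling of $h$ and conjugation by its post-processor, if any. Without a post-processor, and with expansions locally uniform over linear drifts, order $p$ therefore costs at least $p$ evaluations of the drift per step, even if these are random and adaptive.

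Two further barriers hold in dimension $d\ge2$ without the independence hypothesis. Local schemes with Gaussian transitions and no post-processor have order at most one, or two for additive noise. Local schemes of integer order $p$ need at least $c_pd^p$ possible outcomes per step.

**Résumé**

Nous considérons des schémas locaux à un pas qui traitent indépendamment une coordonnée indépendante supplémentaire. Sur la classe de tous les systèmes réguliers, uniformément elliptiques et dissipatifs, leur ordre pour la loi invariante est égal à leur ordre faible, à un reparamétrage du pas et à une conjugaison par le post-traitement près.

## 1 Introduction

Let $(X_t)$ solve the system

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1}$$

in $\mathbb R^d$, with $W$ of dimension $r$, and let $\mu$ be its invariant law. A long simulation with step-size $h$ samples another law $\mu_h$. We ask how small

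$$\int f\,d\mu_h-\int f\,d\mu \tag{2}$$

can be made by the choice of the scheme.

Three lines of work concern this question.

The first derives bounds on (2) from accuracy in finite time. Talay [17] did this for orders one and two, assuming only that (1) is smooth, uniformly elliptic and dissipative. Expansions of (2) were then given by Talay and Tubaro [18] and by Debussche and Faou [7].

The second shows that accuracy in finite time is unnecessary when $b$ is a gradient and $\sigma=I$. The scheme of Leimkuhler and Matthews [10] has weak order one and evaluates $b$ once per step, yet (2) is $O(h^2)$; see [11]. Abdulle, Vilmart and Zygalakis [1] reach any order on the torus by modifying the drift in the Euler scheme. Vilmart [19] introduced post-processors for this problem. Second-order methods of this kind now exist for reversible systems with multiplicative noise [4, 5].

The third organizes the order conditions for gradient drifts, which are fewer than the weak order conditions (Laurent and Vilmart [9], Bronasco [3]).

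These gains use an explicit formula for $\mu$. They leave open whether a similar gain exists in the setting of [17], where $\mu$ is unknown. We prove that it does not, for local schemes that treat an independent coordinate independently (Theorem 3.1). This remains true if the scheme is only required to handle contractive drifts with $\sigma=I$. For polynomial schemes, such as the Taylor and Runge–Kutta schemes below, the resulting lower bound holds for generic systems of suitable dimensions (Theorem 3.2).

The conclusion of [17] expects schemes of higher order to be expensive. Theorems 3.4 to 3.6 give lower bounds on what a step must contain. Their closest predecessors concern other criteria: Butcher's barriers for Runge–Kutta methods [6], Shardlow's obstruction to modified equations with multiplicative noise [14], and Stroud's bound for cubature formulas [16]. None of these applies by itself to (2), as the gradient case shows for the first two. We know of no earlier converse to Talay's theorem.

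The plan is the following.

Section 2: notations, standard schemes, and an explicit example.

Section 3: hypotheses and results.

Section 4: examples showing why the hypotheses are needed.

Sections 5, 6, 7: proofs.

## 2 Discretization Methods

### 2.1 Notations and definitions

- A *system* is a pair $S=(b,\sigma)$. We put $a=\sigma\sigma^T$ and $L=b\cdot\nabla+\frac12a:\nabla^2$.
- $\mathcal P$ is the space of smooth functions whose derivatives of every order, including zero, grow at most polynomially.
- $\mathcal D$ is the algebra of differential operators with coefficients in $\mathcal P$, and $L\mathcal D=\{L\circ G:G\in\mathcal D\}$.
- For $T\in\mathcal D$, $T^*$ is the formal adjoint for Lebesgue measure. The *symbol* of $T$ is the polynomial $e^{-\xi\cdot x}Te^{\xi\cdot x}$ in $\xi$.
- Throughout, $\varepsilon=\sqrt h$. Bold letters denote formal power series in $\varepsilon$.

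A *scheme* assigns two Markov kernels to each system and each small $h$: the step $K_h$ and the post-processor $Q_h$. The chain moves by $K_h$, and its states are passed through $Q_h$ before being averaged. If $\nu_h$ is invariant for $K_h$, the sampled law is

$$\mu_h=\nu_hQ_h .$$

The scheme is *plain* if $Q_h=I$.

### 2.2 Standard schemes

The Euler scheme, the Milshtein scheme and the second-order scheme of [17, formula (9)] are plain. For $\sigma=I$, the last one is

$$\overline X_1=x+\sqrt h\,U+hb(x)+\tfrac12h^{3/2}\,\partial b(x)U+\tfrac12h^2Lb(x). \tag{3}$$

We always take the random variables of these schemes to have moments of all orders.

For $\sigma=I$, a *Runge–Kutta step* with $s$ stages is

$$Y_i=x+h\sum_{j=1}^s\alpha_{ij}b(Y_j)+\sqrt h\,U_i,\qquad \overline X_1=x+h\sum_{i=1}^s\beta_ib(Y_i)+\sqrt h\,U_0. \tag{4}$$

Here $\sum\beta_i=1$. The family $(U_0,\dots,U_s)$ is centred Gaussian, its $d$ coordinates are i.i.d. with a law not depending on $d$, and $U_0$ is standard. The step is *explicit* if $\alpha_{ij}=0$ for $j\ge i$.

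In the form given in [19], the Leimkuhler–Matthews scheme has the step

$$\overline X_1=x+hb\big(x+\tfrac12\sqrt h\,U\big)+\sqrt h\,U \tag{5}$$

and the post-processor $Q_h(x,\cdot)=\mathcal N(x,\frac h4I)$.

### 2.3 A non-gradient drift: one example

Identify $\mathbb R^2$ with $\mathbb C$. Take $\sigma=I$ and $b(x)=cx$, where $c=-1+i\omega$. Then $\int|x|^2d\mu=1$ for every real $\omega$.

**Proposition 2.1** *For the scheme (5) with its post-processor, and $h$ small,*

$$\int|x|^2\,d\mu_h=\frac{2-h}{2-h(1+\omega^2)}=1+\frac{\omega^2}2h+O(h^2).$$

**Proof**

The step is $\overline X_1=(1+hc)x+(1+hc/2)\sqrt h\,U$. The required moment is therefore

$$\frac{2h\,|1+hc/2|^2}{1-|1+hc|^2}+\frac h2,$$

which simplifies as stated. $\square$

A rotation thus destroys the extra order of this scheme. Linear examples cannot settle the general question, however. The trapezoidal rule has weak order two, and it preserves exactly the invariant law of every stable linear system with additive noise.

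## 3 Main Results

### 3.1 Hypotheses

All systems satisfy the hypotheses of [17]:

**(H1)** $b$ and $\sigma$ are smooth, their derivatives of positive order are bounded, and $\sigma$ is bounded.

**(H2)** $a\ge\alpha I$ for some $\alpha>0$.

**(H3)** $x\cdot b(x)\le-\beta|x|^2$ outside a compact set, for some $\beta>0$.

The letter $\mathcal C$ denotes any one of three classes, each containing systems of all dimensions:

- $\mathcal C_1$: all systems satisfying (H1)–(H3);
- $\mathcal C_2$: those with $\sigma=I$;
- $\mathcal C_3$: those with $\sigma=I$ and $\partial b+\partial b^T\le-\gamma I$ for some $\gamma>0$.

We write $\mathcal C(d,r)$ for the systems of $\mathcal C$ with given dimensions. Each class is stable under small compactly supported changes of the drift.

A scheme defined on $\mathcal C$, or on $\mathcal C(d,r)$, is called **local** if it satisfies (S1)–(S3).

**(S1)** There are $A_k,B_k\in\mathcal D$ of order at most $k$, with $A_0=B_0=I$, $A_1=0$ and $A_2=L$, having the following property. For every $f\in\mathcal P$ and every $N$, there are $C,m$ such that, for small $h$,

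$$\Big|K_hf-\sum_{k<N}\varepsilon^kA_kf\Big|+\Big|Q_hf-\sum_{k<N}\varepsilon^kB_kf\Big|\le C\varepsilon^N(1+|x|^m).$$

**(S2)** For small $h$, $K_h$ has an invariant law $\nu_h$, and each moment of $\nu_h$ stays bounded as $h\to0$. Uniqueness is not required.

**(S3)** If two systems have the same Taylor series at a point, then so do the coefficients of their operators $A_k,B_k$.

A local scheme is **polynomial** if these coefficients are polynomials in $b$, $\sigma$ and their derivatives, the polynomials depending only on $k,d,r$.

We put

$$\mathbf K=\sum\varepsilon^kA_k,\qquad \mathbf Q=\sum\varepsilon^kB_k,\qquad \mathbf P=\mathbf Q^{-1}\mathbf K\mathbf Q=I+\varepsilon^2L+\sum_{k\ge3}\varepsilon^kP_k,$$

and $P_2=L$. Note that $\mathbf P1=1$. A superscript indicates the system when necessary, and $S\times O$ denotes the systems $S$ and $O$ run side by side with independent noises.

A local scheme on $\mathcal C$ **decouples** if it satisfies:

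**(S4)** There are a scalar system $O\in\mathcal C$ with $\sigma=1$, and a nonempty open interval $J$, such that for every $S\in\mathcal C$

$$\mathbf K^{S\times O}=\mathbf K^S\otimes\mathbf K^O,\qquad \mathbf Q^{S\times O}=\mathbf Q^S\otimes\mathbf Q^O\qquad\text{on }\mathbb R^d\times J.$$

Hypotheses (S1)–(S3) are the usual setting of the order theory in [1, 9, 19]. A deterministic analogue of (S4) appears in the characterization of B-series in [12].

The schemes of Section 2.2 are local and polynomial, by Taylor's formula and the moment estimate of [17, Section 7.1]. They satisfy (S4) for every $O$, since their kernels on $S\times O$ are products. In $\mathcal C_1$ and $\mathcal C_2$, one may choose an $O$ whose drift vanishes on $J$. Then (S4) only asks that a free Brownian coordinate be simulated independently of the others. This also covers the randomized midpoint method, whose coordinates share a random time.

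**Definition**

Let $p\in\{\frac12,1,\frac32,\dots\}$.

A local scheme has *ergodic order $p$* on a set of systems if, for each of them and each $f\in\mathcal P$, the error (2) is $O(h^p)$. No uniformity in the system is required.

It has *effective weak order $p$* on $\mathcal C$ if there is one real polynomial $\theta=\varepsilon^2+\sum_{k=3}^{2p+1}c_k\varepsilon^k$ such that

$$\mathbf P\equiv e^{\theta L}\pmod{\varepsilon^{2p+2}}\qquad\text{for every }S\in\mathcal C. \tag{6}$$

The polynomial $\theta$ merely relabels the step-size, which does not affect the order of (2). For a plain scheme with $\theta=h$, condition (6) says that

$$K_hf(x)=Ef(X_h(x))+O\big(h^{p+1}(1+|x|^m)\big).$$

This is the classical one-step condition for weak order $p$; see [13].

### 3.2 Statement of the Theorems

Our main result is the "only if" part of the following statement.

**Theorem 3.1** *A local scheme that decouples has ergodic order $p$ on $\mathcal C$ if and only if it has effective weak order $p$ on $\mathcal C$.*

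*Suppose in addition that, for the scalar systems $b=-\lambda x$, $\sigma=1$, $\lambda>0$, one step from $x$ has mean $R(-\lambda h)x$, where $R$ is a fixed function analytic at $0$. Then $\theta=h$ in (6).*

The additional assumption holds for all the schemes of Section 2.2. For the plain ones, the classical weak order conditions are therefore necessary for the computation of the invariant law.

The systems responsible for this are not exceptional.

**Theorem 3.2** *Suppose that a local scheme decouples, and has effective weak order $p$ but not $p+\frac12$ on $\mathcal C$. Then there are $d_0\ge2$ and $r_0$ such that the following holds for all $(d,r)=(d_0+j,r_0+j)$, $j\ge0$.*

1. *For some system in $\mathcal C(d,r)$, there are $f\in C_c^\infty$ and $c\neq0$ with*
$$\mu_h(f)-\mu(f)=c\,h^p+O(h^{p+1/2}). \tag{7}$$
2. *Suppose that the scheme is polynomial. Fix any $S_0\in\mathcal C(d,r)$ and any ball $B$. Among the systems of $\mathcal C(d,r)$ equal to $S_0$ outside $B$, those with property 1 form an open dense set for the $C^\infty$ topology.*

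Both theorems rest on an algebraic description of the ergodic order, which does not use (S4).

**Theorem 3.3** *Let $d\ge2$. A local scheme has ergodic order $p$ on $\mathcal C(d,r)$ if and only if, for every system of $\mathcal C(d,r)$,*

$$P_k\in L\mathcal D,\qquad 2\le k\le2p+1 .$$

We turn to the cost of a step. We say that $K_h$ *uses $s$ evaluations* if, for $\sigma=I$, it is realized by an algorithm of the following kind. Given $d,x,h$ and a random seed, the algorithm asks at most $s$ successive questions. Each asks for a value $b(y)$ or a directional derivative $\partial b(y)v$. The questions and the output are arbitrary measurable functions of the data and of the previous answers.

**Theorem 3.4** *Suppose that a local scheme decouples and has ergodic order $p$ on $\mathcal C$. Let $s\ge1$. Then $p\le s$ in each of the following cases:*

1. *the scheme is plain, $K_h$ uses $s$ evaluations, and for $b=\Lambda x$, $\sigma=I$, $\Lambda+\Lambda^T<0$, the estimate (S1) holds locally uniformly in $\Lambda$;*
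2. *for $\sigma=I$, $K_h$ is an explicit step (4) with $s$ stages, the post-processor being any one allowed by (S1)–(S4).*

The Euler and Heun schemes attain this bound for $s=1$ and $s=2$ on $\mathcal C_2$.

The last two results hold in a fixed dimension and do not use (S4).

**Theorem 3.5** *Let $d\ge2$. Consider a plain local scheme whose transitions $K_h(x,\cdot)$ are all Gaussian. Its ergodic order is at most $1$ on $\mathcal C_1(d,d)$, and at most $2$ on $\mathcal C_2(d,d)$ and on $\mathcal C_3(d,d)$.*

These bounds are attained by the Euler scheme and by (3), with Gaussian variables. In particular, on these classes no local modification of the drift and covariance of the Euler scheme can give the arbitrary orders obtained in [1] for gradients.

**Theorem 3.6** *Let $d\ge2$ and let $p\ge1$ be an integer. Suppose that a local scheme has ergodic order $p$ on $\mathcal C(d,r)$. If, for one system, one point $x$ and a sequence $h\to0$, the law $K_h(x,\cdot)$ is carried by at most $N$ points, then*

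$$N\ge\Big(\frac{d+4p-4}{p(2p-1)}\Big)^p .$$

For $p=2$ and $\sigma=I$, the exponent is optimal. Indeed, (3) only needs $U$ to have the Gaussian moments up to degree five, and there are such laws with $O(d^2)$ atoms [8].

## 4 The role of the hypotheses

**Decoupling.** Let $K_h$ be a plain local scheme of weak order $p\ge2$. The lazy scheme $\frac12(I+K_{2h})$ has the same invariant laws as $K_{2h}$, hence ergodic order $p$. Its expansion begins with $I+hL+h^2L^2$. The coefficient of $\varepsilon^4$ in $e^{\theta L}$ is $c_4L+\frac12L^2$, so its effective weak order is only one. Thus (S4) cannot be omitted from Theorem 3.1.

**Non-gradient drifts.** The scheme (5) is local and decouples. It has ergodic order two for gradient drifts [11, 19], with one stage. Theorems 3.1 and 3.4 therefore fail for the class of gradient drifts. On $\mathcal C_3$, Theorem 3.4 shows that no explicit one-stage step (4) exceeds order one, whatever local decoupling post-processor is added.

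**Dimension.** In dimension one every drift is a gradient. The hypothesis $d\ge2$ enters the proof of Theorem 3.3 at one place only: a punctured ball must be connected.

## 5 Proof of Theorem 3.3

**Preliminaries**

We use the following facts from [17, Proposition 3.1, Theorem 3.4 and the remark after it]. Under (H1)–(H3), $\mu$ has moments of all orders and a smooth positive density $\rho$. For $f\in\mathcal P$, the function $Ef(X_t(x))-\mu(f)$ and each of its spatial derivatives are bounded by $C(1+|x|^m)e^{-\gamma t}$, for some constants $C,m$ and $\gamma>0$.

Integration in $t$ gives a solution of

$$Lu_f=f-\mu(f),\qquad u_f\in\mathcal P. \tag{8}$$

The same estimate shows that a solution $g\in\mathcal P$ of $Lg=0$ is constant.

For $T\in\mathcal D$, the equality $T^*\rho=0$ is equivalent to $\mu(Tg)=0$ for all $g\in\mathcal P$. To see this, cut $g$ off at infinity and use dominated convergence.

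**Plan of the proof**

1. We express the ergodic order through the conditions $P_k^*\rho=0$.
2. We show that any formal solution of $L^*\eta=0$ can be added in small proportion to $\rho$, without changing the Taylor series of the system at the point considered.
3. We show that an operator annihilating all these formal solutions is divisible by $L^*$.

### 5.1 First Lemma

This lemma is essentially contained in [18, 1, 19]. We prove it in our setting.

**Lemma 5.1** *Let $n\ge1$. A local scheme has ergodic order $n/2$ on a system if and only if $P_k^*\rho=0$ for $2\le k\le n+1$. In that case, for $f\in\mathcal P$,*

$$\mu_h(f)-\mu(f)=-\varepsilon^n\mu(P_{n+2}u_f)+O(\varepsilon^{n+1}). \tag{9}$$

**Proof**

Fix $N$. For a series $\mathbf g=\sum\varepsilon^kg_k$ with coefficients in $\mathcal P$, write $\nu[\mathbf g]=\sum_{k<N}\varepsilon^k\nu(g_k)$. By (S1), (S2) and the invariance of $\nu_h$,

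$$\nu_h[\mathbf K\mathbf g]=\nu_h[\mathbf g]+O(\varepsilon^N),\qquad \mu_h[\mathbf g]=\nu_h[\mathbf Q\mathbf g]+O(\varepsilon^N).$$

Since $\mathbf Q\mathbf P=\mathbf K\mathbf Q$, it follows that $\mu_h[\mathbf Pg]=\mu_h(g)+O(\varepsilon^N)$ for $g\in\mathcal P$. Take $g=u_f$ and $N=n+3$, and divide by $\varepsilon^2$:

$$\mu_h(f)-\mu(f)=-\sum_{j=1}^n\varepsilon^j\mu_h(P_{j+2}u_f)+O(\varepsilon^{n+1}). \tag{10}$$

In particular, ergodic order $\frac12$ always holds. As $L^*\rho=0$, the equivalence is true for $n=1$.

Suppose that it is true for $n$, and that both of its sides hold. Then $\mu_h(P_{j+2}u_f)=O(\varepsilon^n)$ for $j<n$, and $\mu_h(P_{n+2}u_f)=\mu(P_{n+2}u_f)+O(\varepsilon)$. So (10) gives (9).

For $\varphi\in C_c^\infty$ and $f=L\varphi$, the function $u_f-\varphi$ is constant. By (9), order $(n+1)/2$ therefore holds exactly when $P_{n+2}^*\rho=0$. This proves the equivalence for $n+1$. $\square$

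### 5.2 Second Lemma

A smooth function is *flat* at a point if its Taylor series there vanishes. Differential operators act on formal power series at a point through the Taylor series of their coefficients.

**Lemma 5.2** *Let $d\ge2$, let $S\in\mathcal C(d,r)$, and let $B$ be an open ball centred at $x_0$. Let $\hat\eta$ be a formal power series at $x_0$ with $L^*\hat\eta=0$.*

*Then there are a function $\eta\in C_c^\infty(B)$ with Taylor series $\hat\eta$, and a field $w\in C_c^\infty(B;\mathbb R^d)$ flat at $x_0$, with the following property. For small $t$, the system*

$$S_t=\Big(b+\frac{t\,w}{\rho+t\eta},\ \sigma\Big)$$

*belongs to $\mathcal C(d,r)$ and has invariant density $\rho_t=(\rho+t\eta)/(1+t\int\eta)$.*

**Proof**

Translate $x_0$ to $0$ and write $x=(x_1,x')$. By Borel's lemma, choose $\eta\in C_c^\infty(B)$ with Taylor series $\hat\eta$. The function $g=L^*\eta$ is flat at $0$, and $\int g=\int\eta\,L1=0$.

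Take $\chi\in C_c^\infty(B)$ equal to $1$ near $0$, and put

$$w_0(x)=\chi(x)\,e_1\int_0^{x_1}g(z,x')\,dz .$$

This field is flat at $0$. The function $g-\operatorname{div}w_0$ has integral zero and compact support in $B\setminus\{0\}$.

On a connected open set, every compactly supported smooth function of integral zero is the divergence of a compactly supported smooth field [2]. Since $d\ge2$, the set $B\setminus\{0\}$ is connected. Hence $g-\operatorname{div}w_0=\operatorname{div}w_1$, with $w_1$ compactly supported in $B\setminus\{0\}$. The field $w=w_0+w_1$ is flat at $0$ and satisfies

$$L^*\eta=\operatorname{div}w.$$

For small $t$, we have $\rho+t\eta>0$ and $S_t\in\mathcal C(d,r)$. Let $L_t$ be the generator of $S_t$. For $u\in\mathcal P$,

$$\int(L_tu)(\rho+t\eta)=\int(Lu)\rho+t\int(Lu)\eta+t\int w\cdot\nabla u=t\int u\,(L^*\eta-\operatorname{div}w)=0 .$$

Apply this to the solution of (8) for $S_t$. It shows that $\int f\rho_t$ equals the invariant mean of $f$ for $S_t$, for every $f\in\mathcal P$. $\square$

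### 5.3 Third Lemma

An operator is *reduced* if it has order at most one in $\partial_1$. Its order in the other derivatives is arbitrary.

**Lemma 5.3** *Let $d\ge1$ and $T\in\mathcal D$.*

1. *One can write $T=GL^*+T_0$ with $G,T_0\in\mathcal D$ and $T_0$ reduced. The coefficients of $T_0$ all vanish at $x_0$ if and only if $(T\hat\eta)(x_0)=0$ for every formal solution of $L^*\hat\eta=0$ at $x_0$.*
2. *Suppose that $(T\hat\eta)(x_0)=0$ for every $x_0$, every real $\lambda$, and every formal solution of $L^*\hat\eta=\lambda\hat\eta$ at $x_0$. Then $T=0$.*

**Proof**

By (H1) and (H2), $2/a^{11}\in\mathcal P$. The operator $L'=(2/a^{11})L^*$ is the sum of $\partial_1^2$ and a reduced operator.

Consider a term $c\,\partial_{x'}^\beta\partial_1^m$ with $m\ge2$. Subtracting $c\,\partial_{x'}^\beta\partial_1^{m-2}L'$ lowers its order in $\partial_1$. Repeating this gives $T=GL^*+T_0$. Dividing the quotient in turn gives a finite sum

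$$T=\sum_jT_j\,(L^*)^j,\qquad T_j\text{ reduced}.$$

Take $x_0=0$. The equation $L^*\hat\eta=\lambda\hat\eta$ determines the coefficient of $x_1^{m+2}$ in $\hat\eta$ from those of lower powers of $x_1$. So, for every $\lambda$, it has a unique formal solution with prescribed Cauchy data $\hat\eta(0,x')$ and $\partial_1\hat\eta(0,x')$. For this solution,

$$(T\hat\eta)(0)=\sum_j\lambda^j\,(T_j\hat\eta)(0).$$

The number $(T_j\hat\eta)(0)$ depends only on the Cauchy data. It vanishes for all data exactly when the coefficients of $T_j$ vanish at $0$. Taking $\lambda=0$ proves 1. Fixing the data and varying $\lambda$ proves 2. $\square$

### 5.4 End of the proof of Theorem 3.3

If $P_k=LG$, then $P_k^*\rho=G^*L^*\rho=0$. Lemma 5.1 gives the "if" part.

Conversely, suppose ergodic order $p$ on $\mathcal C(d,r)$. Fix $S$, a point $x_0$, an index $2\le k\le2p+1$, and a formal solution of $L^*\hat\eta=0$ at $x_0$.

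The system $S_t$ of Lemma 5.2 has the same Taylor series as $S$ at $x_0$. By (S3),

$$\Big(1+t\int\eta\Big)\,\big((P_k^{S_t})^*\rho_t\big)(x_0)=(P_k^*\rho)(x_0)+t\,(P_k^*\hat\eta)(x_0). \tag{11}$$

By Lemma 5.1, applied to $S_t$ and to $S$, the left side and the first term on the right vanish. Hence $(P_k^*\hat\eta)(x_0)=0$.

As $x_0$ and $\hat\eta$ are arbitrary, Lemma 5.3 gives $P_k^*=GL^*$, that is, $P_k=LG^*$. $\square$

## 6 Proof of Theorems 3.1 and 3.2

### 6.1 The equivalence

All coefficients of $e^{\theta L}-I$ belong to $L\mathcal D$. So (6) implies ergodic order $p$, by Lemma 5.1.

Suppose now ergodic order $p$ on $\mathcal C$. We show by induction on $k=3,\dots,2p+2$ that, for a suitable $\theta$,

$$\mathbf P^S\equiv e^{\theta L}\pmod{\varepsilon^k}\qquad\text{for every }S\in\mathcal C. \tag{12}$$

For $k=3$, take $\theta=\varepsilon^2$. Assume (12) for some $k\le2p+1$, and let $D^S$ be the coefficient of $\varepsilon^k$ in $\mathbf P^S-e^{\theta L}$.

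**First step: $D^S$ is a polynomial in $L$**

Let $M$ be the generator of the system $O$ in (S4), acting on a variable $y$. The system $S\times O$ belongs to $\mathcal C$, has dimension at least two, and has generator $L+M$. By Theorem 3.3,

$$D^{S\times O}\in(L+M)\mathcal D. \tag{13}$$

On $\mathbb R^d\times J$, (S4) gives $\mathbf P^{S\times O}=\mathbf P^S\otimes\mathbf P^O$. Also $e^{\theta(L+M)}=e^{\theta L}\otimes e^{\theta M}$. Therefore

$$D^{S\times O}=D^S\otimes I+I\otimes D^O\qquad\text{on }\mathbb R^d\times J. \tag{14}$$

Fix $y_0\in J$. Let $\zeta_\lambda$ be the formal solution at $y_0$ of

$$M^*\zeta_\lambda=\lambda\zeta_\lambda,\qquad \zeta_\lambda(y_0)=1,\qquad\zeta_\lambda'(y_0)=0.$$

Its coefficients are polynomials in $\lambda$. Hence

$$q(\lambda)=-\big((D^O)^*\zeta_{-\lambda}\big)(y_0)$$

is a polynomial, and it does not depend on $S$.

Let $L^*\hat\eta=\lambda\hat\eta$ at a point $x_0$. Then $(L+M)^*(\hat\eta\otimes\zeta_{-\lambda})=0$. Take adjoints in (13) and (14), apply them to $\hat\eta\otimes\zeta_{-\lambda}$, and evaluate at $(x_0,y_0)$. We obtain

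$$\big((D^S)^*\hat\eta\big)(x_0)=q(\lambda)\,\hat\eta(x_0)=\big(q(L^*)\hat\eta\big)(x_0).$$

The second part of Lemma 5.3 gives

$$D^S=q(L). \tag{15}$$

**Second step: the polynomial is linear**

Apply (15) to $O$ and to $O\times O$. By (14),

$$q(M_x+M_y)=q(M_x)+q(M_y)\qquad\text{on }\mathbb R\times J.$$

Apply the adjoint identity to $\zeta_\lambda\otimes\zeta_{\lambda'}$ at $(y_0,y_0)$. This gives $q(\lambda+\lambda')=q(\lambda)+q(\lambda')$. So $q(\lambda)=c\lambda$, and $D^S=cL$ with the same constant for every $S$.

Replacing $\theta$ by $\theta+c\varepsilon^k$ proves (12) for $k+1$.

### 6.2 End of the proof of Theorem 3.1

Take $b=-\lambda x$ and $\sigma=1$. By assumption, $\mathbf Kx=R(-\lambda\varepsilon^2)\,x$. So the series $\mathbf g=\mathbf Q^{-1}x$ satisfies $\mathbf P\mathbf g=R(-\lambda\varepsilon^2)\,\mathbf g$.

Here $L$ is symmetric in $L^2(\mu)$ and $Lx=-\lambda x$. Thus, coefficient by coefficient,

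$$\mu(x\,e^{\theta L}\mathbf g)=e^{-\lambda\theta}\mu(x\,\mathbf g).$$

The series $\mu(x\,\mathbf g)$ is invertible, since its constant term is $\mu(x^2)>0$. From (6) we deduce

$$R(-\lambda\varepsilon^2)\equiv e^{-\lambda\theta}\pmod{\varepsilon^{2p+2}},\qquad\lambda>0. \tag{16}$$

The coefficients on both sides are polynomials in $\lambda$. Their linear terms give $\theta=R'(0)\varepsilon^2$, hence $\theta=\varepsilon^2$. $\square$

### 6.3 Proof of Theorem 3.2

Put $k=2p+2$. Call a system *obstructed* if $P_k^*\rho\ne0$.

The scheme has ergodic order $p$. By (9), with $f=L\varphi$ and $\varphi\in C_c^\infty$, the obstructed systems are exactly those with property 1. By Theorem 3.1 and Lemma 5.1, at least one exists.

**The dimensions.** Suppose that $\mathcal C(d+1,r+1)$ contains no obstructed system. Then Theorem 3.3 applies to this class with order $p+\frac12$. The first step of Section 6.1 gives $D^S=q(L)$ for every $S\in\mathcal C(d,r)$. Since $D^S1=0$, we have $q(0)=0$, and so $P_k\in L\mathcal D$. Thus $\mathcal C(d,r)$ contains no obstructed system either.

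The existence of an obstructed system therefore passes from $(d,r)$ to $(d+1,r+1)$. This proves 1.

**Density.** Let $T_0$ be the remainder of $P_k^*$ produced by the division in Lemma 5.3. The scheme is polynomial, so the coefficients of $T_0$, multiplied by a power of $a^{11}$, are fixed polynomials in $b$, $\sigma$ and their derivatives. For $\mathcal C_2$ and $\mathcal C_3$, we set $\sigma=I$ in them. One of these polynomials is nonzero, because an obstructed system exists.

Let $x_0$ be the centre of $B$. Given a system, an arbitrarily small perturbation supported in $B$, and staying in the class, makes this polynomial nonzero at $x_0$. By Lemma 5.3, there is then a formal solution of $L^*\hat\eta=0$ with $(P_k^*\hat\eta)(x_0)\ne0$. Identity (11) uses only (S3), and it shows that $S_t$ is obstructed for all small $t\ne0$.

**Openness.** Let $S_n\to S$ in $C^\infty$, all these systems being equal outside $B$. Write $L_n$ and $\mu^n$ for their generators and invariant laws. For $g\in\mathcal P$,

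$$\mu^n(g)-\mu(g)=\mu^n(Lu_g)=\mu^n\big((L-L_n)u_g\big)\longrightarrow0 .$$

For $\varphi\in C_c^\infty$, $P_k^{S_n}\varphi\to P_k^S\varphi$ uniformly. So if $\mu(P_k^S\varphi)\neq0$, then $\mu^n(P_k^{S_n}\varphi)\ne0$ for large $n$. $\square$

## 7 Proof of Theorems 3.4, 3.5 and 3.6

### 7.1 Functions computed with few evaluations

On the space of $d\times d$ matrices, consider Cayley's operator

$$\Omega=\det\Big(\frac{\partial}{\partial\Lambda_{ij}}\Big).$$

**Lemma 7.1** *Let $g(\Lambda)$ be a bounded function computed by a measurable algorithm from at most $d-1$ adaptively chosen products $\Lambda v$. Then $\Omega g=0$ in the sense of distributions. The same holds for the expectation of a bounded output of a randomized algorithm of this kind.*

**Proof**

By Fubini's theorem, we may fix the random seed. We begin with a reduction that is standard for matrix-vector queries; see [15].

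By Gram–Schmidt, adding questions if necessary, we may assume that the algorithm asks for $z_i=\Lambda y_i$, $i<d$. Here the $y_i$ are orthonormal, and $y_i$ is a measurable function of $z_1,\dots,z_{i-1}$. Complete the $y_i$ measurably to an orthogonal matrix $Y$, and put $Z=\Lambda Y=(z_1,\dots,z_d)$. Both $Y$ and the output $g$ depend only on $z_1,\dots,z_{d-1}$.

Suppose that $\Lambda$ is a standard Gaussian matrix. Given $z_1,\dots,z_{i-1}$, its restriction to the orthogonal complement of $y_1,\dots,y_{i-1}$ is still standard Gaussian. Hence $Z$ is a standard Gaussian matrix. Since $Z$ and $\Lambda=ZY^T$ have the same Frobenius norm, this change of variables also preserves Lebesgue measure.

For a smooth compactly supported $\psi$, we therefore have

$$\int g\,\Omega\psi\,d\Lambda=\int g\,\Big(\int(\Omega\psi)(ZY^T)\,dz_d\Big)\,dz_1\cdots dz_{d-1}.$$

For any constant orthogonal matrix $Y$, the chain rule gives

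$$(\Omega\psi)(ZY^T)=\det Y\cdot\Omega_Z\big[\psi(ZY^T)\big].$$

Every term of $\Omega_Z$ contains a derivative in a coordinate of $z_d$. So the inner integral vanishes. $\square$

### 7.2 Proof of Theorem 3.4

Suppose $p\ge s+\frac12$. By Theorem 3.1, (6) holds, and it determines the coefficient of $\varepsilon^{2s+2}$.

**Case 2.** For $b=-\lambda x$, the mean of an explicit step (4) is $R(-\lambda h)x$, where $R$ is a polynomial of degree at most $s$. By (16) with $\theta=h$, its coefficient of degree $s+1$ is $1/(s+1)!$. This is impossible.

**Case 1.** Take $d=s+1$, $\sigma=I$ and $b=\Lambda x$, with $\Lambda$ in the open set $\mathcal U=\{\Lambda+\Lambda^T<0\}$. Choose $f\in C_c^\infty$ equal to $x_1$ near $e_1$.

Every question asked by the algorithm returns a product $\Lambda v$. By Lemma 7.1, the function $\Lambda\mapsto K_hf(e_1)$ is annihilated by $\Omega$ on $\mathcal U$. The expansion (S1) is locally uniform in $\Lambda$. By induction on $k$, each function $\Lambda\mapsto A_kf(e_1)$ is then a locally uniform limit of functions annihilated by $\Omega$. Hence

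$$\Omega\,[A_{2d}f(e_1)]=0\qquad\text{on }\mathcal U. \tag{17}$$

On the other hand, $L^jx=\Lambda^jx$. So (6) gives

$$A_{2d}f(e_1)=\frac{(\Lambda^d)_{11}}{d!}+\text{a polynomial in $\Lambda$ of degree less than }d.$$

The operator $\Omega$ annihilates the second term. In the sum

$$(\Lambda^d)_{11}=\sum\Lambda_{1i_2}\Lambda_{i_2i_3}\cdots\Lambda_{i_d1},$$

a monomial survives $\Omega$ only if $1,i_2,\dots,i_d$ are distinct. It then contributes the sign $(-1)^{d-1}$ of a $d$-cycle. There are $(d-1)!$ such monomials. Thus $\Omega[A_{2d}f(e_1)]=(-1)^{d-1}/d$, contradicting (17). $\square$

**Remark**

For a plain scheme (4), more can be said. Ergodic order $p\in\mathbb N$ on $\mathcal C_3$ gives $A_{2j}=L^j/j!$ for $j\le p$. These are polynomial identities in $b$ and its derivatives, valid on an open set and hence identically. Their parts of degree $j$ in $b$ say that the underlying deterministic Runge–Kutta method has order $p$. Butcher's barriers [6] therefore apply to the invariant law. For instance, an explicit method needs $s\ge p+1$ when $p\ge5$.

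### 7.3 Proof of Theorem 3.5

Put $\boldsymbol\kappa=\log(e^{-\xi\cdot x}\mathbf Ke^{\xi\cdot x})$. By (S1) applied to polynomials, the coefficient of $\xi^\alpha/\alpha!$ in $\boldsymbol\kappa$ is the expansion of the cumulant of index $\alpha$ of the increment. The transitions are Gaussian, so $\boldsymbol\kappa$ has degree at most two in $\xi$.

The corresponding series for the diffusion is

$$\kappa(t)=\log(e^{-\xi\cdot x}e^{tL}e^{\xi\cdot x})=\sum_{j\ge1}t^j\kappa_j.$$

It solves

$$\partial_t\kappa=\kappa_1+L\kappa+a\xi\cdot\nabla\kappa+\tfrac12a\nabla\kappa\cdot\nabla\kappa,\qquad\kappa_1=b\cdot\xi+\tfrac12a\xi\cdot\xi .$$

Comparing powers of $t$ gives the following.

- In general, $\kappa_2$ has degree at most three in $\xi$, with cubic part $\frac14\,a\xi\cdot\nabla(a\xi\cdot\xi)$.
- If $a=I$, then $\kappa_2$ has degree at most two. Moreover $\kappa_3$ has degree at most three, with cubic part $\frac16(\xi\cdot\nabla)^2(b\cdot\xi)$.

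For $\mathcal C_1$, put $m=2$ and take

$$b=-x,\qquad\sigma=\operatorname{diag}(1+\tfrac12\sin x_1,1,\dots,1).$$

For $\mathcal C_2$ and $\mathcal C_3$, put $m=3$ and take

$$b=-x+\tfrac12(\cos x_1)e_1,\qquad\sigma=I.$$

In both cases $a(0)=I$, and $\kappa_j$ has degree at most two for $j<m$. The cubic part of $\kappa_m$ at $x=0$ is a nonzero multiple of $\xi_1^3$.

Suppose that the scheme has ergodic order $m-\frac12$ on the class. By Theorem 3.3, $A_k\in L\mathcal D$ for $2\le k\le2m$. For the system just chosen, we show by induction on $k=3,\dots,2m$ that $\mathbf K\equiv e^{\theta L}$ modulo $\varepsilon^k$, for some $\theta=\varepsilon^2+O(\varepsilon^3)$. This is clear for $k=3$.

Assume it for $k$, and let $D$ be the coefficient of $\varepsilon^k$ in $\mathbf K-e^{\theta L}$. Then $D=LG$ with $G\in\mathcal D$. The symbol of $D$ is the coefficient of $\varepsilon^k$ in $\boldsymbol\kappa-\kappa(\theta)$.

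If $k<2m$, this symbol has degree at most two. Principal symbols multiply, so $G$ is multiplication by a function $g\in\mathcal P$. Now $Lg=D1=0$, so $g$ is constant. Adding $g\varepsilon^k$ to $\theta$ continues the induction.

For $k=2m$, the operator $D$ has order three, and its principal symbol at $0$ is a nonzero multiple of $\xi_1^3$. Since $D=LG$, this polynomial is divisible by $|\xi|^2$. That is impossible for $d\ge2$. The ergodic order is therefore at most $m-1$. $\square$

### 7.4 Proof of Theorem 3.6

**First step: the form of top moments**

Let $V_h=(\overline X_1-x)/\varepsilon$. Apply (S1) to $y\mapsto(\xi\cdot(y-x))^{2p}$. Since $A_k$ has order at most $k$,

$$E(\xi\cdot V_h)^{2p}\longrightarrow F(\xi),$$

where $F/(2p)!$ is the part of degree $2p$ of the symbol of $A_{2p}$ at $x$. Similarly, $E(\xi\cdot V_h)^2\to a\xi\cdot\xi$. By Jensen's inequality, $F\ne0$.

Consider series whose $k$-th coefficient has order at most $k$. Keeping only the part of degree $k$ of the $k$-th symbol defines a homomorphism from these series into a commutative algebra. So $\mathbf K$ and $\mathbf P=\mathbf Q^{-1}\mathbf K\mathbf Q$ have the same image. By Theorem 3.3, $F$ is therefore divisible by $a(x)\xi\cdot\xi$. After replacing $V_h$ by $a(x)^{-1/2}V_h$, we may suppose that $|\xi|^2$ divides $F$.

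Along the given sequence, $E(\xi\cdot V_h)^{2p}$ is a sum of $N$ terms $(v_i\cdot\xi)^{2p}$, the probabilities being absorbed in the vectors. These terms are nonnegative and their sum converges, so the vectors stay bounded. Passing to a subsequence,

$$F(\xi)=\sum_{i=1}^N(v_i\cdot\xi)^{2p}.$$

**Second step: counting the vectors**

On homogeneous polynomials of degree $n$, use the Fischer product $\langle F,G\rangle=F(\partial)G$. Multiplication by $|\xi|^2$ is adjoint to $\Delta$, and

$$\langle(v\cdot\xi)^n,(w\cdot\xi)^n\rangle=n!\,(v\cdot w)^n. \tag{18}$$

Since $|\xi|^2$ divides $F$, its decomposition into harmonic polynomials is $F=\sum_{j=1}^p|\xi|^{2j}H_{2p-2j}$. The symmetric operator $|\xi|^2\Delta$ multiplies the $j$-th term by $2j(d+4p-2j-2)$. For $d\ge2$, this number increases with $j\le p$. Hence

$$\|\Delta F\|^2\ge2(d+4p-4)\,\|F\|^2 .$$

By (18), this inequality reads

$$\sum_{i,j}(v_i\cdot v_j)^{2p}\le\delta\sum_{i,j}|v_i|^2|v_j|^2(v_i\cdot v_j)^{2p-2},\qquad\delta=\frac{p(2p-1)}{d+4p-4}.$$

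Draw $i$ and $j$ independently, with probabilities proportional to $|v_i|^{2p}$. Let $\tau$ be the cosine of the angle between $v_i$ and $v_j$. The last inequality and Hölder's inequality give

$$E\tau^{2p}\le\delta\,E\tau^{2p-2}\le\delta\,(E\tau^{2p})^{1-1/p}.$$

So $E\tau^{2p}\le\delta^p$.

Finally, as in Welch's bound [20], we keep only the diagonal terms:

$$E\tau^{2p}\ge P(i=j)\ge\frac1N .$$

Thus $N\ge\delta^{-p}$. $\square$

## 8 Conclusion

Under (H1)–(H3) alone, local schemes that decouple cannot improve on the principle of [17]. Up to post-processing and a relabelling of the step, high weak order is the only way to obtain high order for the invariant law.

Our hypotheses do not cover general multistep methods, extrapolation between several step-sizes, or schemes that receive information about $\mu$ not contained in the Taylor series of $b$ and $\sigma$. We also do not know whether the bound $p\le s$ in the first case of Theorem 3.4 is attained for every $s$.
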